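# A SHORT REGRET PROOF FOR ENSEMBLE SAMPLING WITH OPTIMISTIC REFRESHES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ESOR-BFM is an ensemble sampling method for online task inference with behavior foundation models. Its episodic version has regret $\widetilde{\mathcal O}(d^{3/2}\sqrt n)$ over $n$ episodes in dimension $d$. However, the known proof counts optimistic ensemble members at all times and in all directions, and this count rests on a Brownian embedding. In this paper, we give a short discrete-time proof. At each refresh, we group the members that point in a common direction and then follow only the average of each group. Averaging suppresses the later noise, so the standard self-normalized inequality keeps these averages in place until the next refresh. A group that is optimistic on average is enough to bound the regret. We recover the full theorem with a smaller leading constant, and reduce the sufficient ensemble size from $\mathcal O(d\log d+d\log\log n+\log n)$ to $\mathcal O(d+\log n)$.

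## 1 INTRODUCTION

A behavior foundation model (BFM) supplies a pretrained policy for each reward in a linear class (Touati & Ollivier, 2021). In *online task inference*, an agent chooses among these policies while learning the reward from interaction (Rupf et al., 2026). Anonymous (2026) proposed ESOR-BFM for this problem. It acts on a random member of an ensemble of perturbed reward estimates, and occasionally redraws the ensemble around an optimistic center. The main theorem of that paper bounds the regret of the episodic algorithm by $\widetilde{\mathcal O}(d^{3/2}\sqrt n)$.

The difficulty is that the perturbations persist. They influence the data with which they are later updated, so the members are neither independent nor Gaussian at decision time. The existing proof imports a result of Hwang & Oh (2026): a constant fraction of the members always exceeds a threshold in every direction. That result depends in turn on the continuous-time analysis of Janz et al. (2026). This leads us to ask: *Does the regret bound follow from the concentration inequality already used for ridge regression?*

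We show that it does. Just after a refresh, the whitened perturbations are independent standard Gaussian vectors. For a unit vector $v$, consider the members whose projection on $v$ is at least one. They form a constant fraction of the $m$ members. Each may move a distance of order $\sqrt d$ before the next refresh, but their average moves only about $\sqrt{d/m}$. It therefore keeps pointing along $v$. Our contributions are the following:

- We prove the regret theorem of Anonymous (2026) for the same algorithm, assumptions and parameters. The only results we quote are Hoeffding's inequality and the standard self-normalized and elliptical potential bounds of Abbasi-Yadkori et al. (2011).
- The same proof lowers the leading constant from $30$ to $21$ and removes the logarithmic factor multiplying $d$ in the ensemble size.

## 2 RELATED WORK

**Task Inference for Behavior Foundation Models.** Rupf et al. (2026) relate online task inference to linear bandits by comparing the Gram matrices of state features and of their discounted sums. Anonymous (2026) combines this comparison with ensemble sampling, and observes that optimistic recentering shifts the ensemble by at most one confidence radius. We use both ideas and include their short proofs.

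**Ensemble Sampling.** Ensemble sampling (ES) is due to Lu & Van Roy (2017). Earlier discrete-time analyses lose a factor of $d$ in the regret (Janz et al., 2024), need an ensemble that grows with the number of arms (Lee & Oh, 2024), or act on random linear combinations of members (Li et al., 2025). Janz et al. (2026) obtain the $d^{3/2}\sqrt n$ rate with $\Theta(d\log n)$ members through a Brownian embedding, and remark that they know no equally sharp discrete argument. The work closest to ours is Hwang & Oh (2026), who introduce refreshes and apply the Brownian argument between them. These last two papers also use the self-normalized inequality to bound individual members from above. We apply it to group averages, where it gives the required lower bound as well.

**Randomized Optimism.** Our one-episode bound is the comparison argument of Abeille & Lazaric (2017), in the form used by Anonymous (2026), with the hypothesis weakened to optimism of a group average. A different notion of optimism in expectation appears in Hamidi & Bayati (2020). The fact that Gaussian vectors selected by one projection have an average aligned with that direction is familiar from one-bit compressed sensing (Plan & Vershynin, 2013).

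## 3 PRELIMINARIES

**Notations.** We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, $\|x\|_A=\sqrt{x^\top Ax}$, and $\preceq$ for the positive semidefinite order.

**Behavior Foundation Models.** Fix a Markov decision process with initial distribution $d_0$, horizon $H$ and discount $\gamma\in[0,1)$. A BFM consists of state features $\phi(s)\in\mathbb R^d$, policies $\pi_z$ indexed by $z\in\mathcal Z\subseteq\mathbb R^d$, and successor features $\psi(s,z)\in\mathbb R^d$.

**Task Inference.** In episode $k\in[n]$, the agent sees $s_{k,0}\sim d_0$, chooses $z_k\in\mathcal Z$, and follows $\pi_{z_k}$ for $H$ steps. It observes features $\phi_{k,t}=\phi(s_{k,t})$ and rewards $r_{k,t}$, whose means are linear with unknown weight $z_r$. The regret is

$$R_n=\mathbb E\sum_{k=1}^n\big(G_{k,z_r}-G_{k,z_k}\big),\qquad G_{k,z}=\mathbb E\Big[\sum_{t=0}^{H-1}\gamma^tr_{k,t}\,\Big|\,s_{k,0},\pi_z\Big].$$

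## 4 ENSEMBLE SAMPLING WITH OPTIMISTIC REFRESHES

### 4.1 Algorithm

We restate Algorithm 2 of Anonymous (2026). Every Gaussian vector, Gaussian scalar and index is drawn independently of the past.

**Algorithm 1** (Episodic ESOR-BFM). Start from $\Sigma_0=\lambda I_d$, $\hat z_0=0$ and $\tau=0$. For $k=1,\dots,n$:

1. Observe $s_{k,0}$, and write $\psi_k(z)=\psi(s_{k,0},z)$.
2. If $k=1$ or $\Sigma_{k-1}\not\preceq2\Sigma_\tau$, *refresh*. Set $\tau\leftarrow k-1$, let $u_k$ maximize $\langle\psi_k(z),\hat z_{k-1}\rangle+\beta_k\|\psi_k(z)\|_{\Sigma_{k-1}^{-1}}$ over $\mathcal Z$, and put
$$w_k=\hat z_{k-1}+\beta_k\frac{\Sigma_{k-1}^{-1}\psi_k(u_k)}{\|\psi_k(u_k)\|_{\Sigma_{k-1}^{-1}}},$$
with $w_k=\hat z_{k-1}$ if $\psi_k(u_k)=0$. For $j\in[m]$, draw $g_k^j\sim\mathcal N(0,I_d)$ and reset
$$q_{k-1}^j\leftarrow\frac{\Sigma_{k-1}(w_k-\hat z_{k-1})}{\nu\beta_k}+\Sigma_{k-1}^{1/2}g_k^j.$$
3. Define $\widetilde z_k^j=\hat z_{k-1}+\nu\beta_k\Sigma_{k-1}^{-1}q_{k-1}^j$ and $z_k^j\in\arg\max_{z\in\mathcal Z}\langle\psi_k(z),\widetilde z_k^j\rangle$. Draw $J_k$ uniformly from $[m]$ and run the episode with $z_k=z_k^{J_k}$.
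4. Draw $\xi_{k,t}^j\sim\mathcal N(0,1)$ for all $t$ and $j$, and update
$$\Sigma_k=\Sigma_{k-1}+\sum_{t}\phi_{k,t}\phi_{k,t}^\top,\qquad \hat z_k=\Sigma_k^{-1}\sum_{\ell\le k}\sum_t\phi_{\ell,t}r_{\ell,t},\qquad q_k^j=q_{k-1}^j+\sum_t\phi_{k,t}\xi_{k,t}^j.$$

An *epoch* is a maximal run of episodes that use the same value of $\tau$.

### 4.2 Main Results

**Theorem 1** (Regret Guarantee, Informal). *With exact successor features and bounded linear mean rewards, an ensemble of size $\mathcal O(d+\log n)$ suffices for Algorithm 1 to achieve $R_n=\widetilde{\mathcal O}(d^{3/2}\sqrt n)$.*

**Discussion of Theorem 1.** Appendix A gives the formal statement and the complete proof. Once its citations are unfolded, the existing proof establishes exploration in three stages:

1. It embeds the projected perturbations in independent Brownian motions, using pinned Brownian segments and the theorems of Dambis–Dubins–Schwarz and Knight (Janz et al., 2026, Theorem 5.3).
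2. It bounds exceedance counts uniformly in time, using an Ornstein–Uhlenbeck time change, a time grid and boundary-crossing estimates (Janz et al., 2026, Theorem 5.4).
3. It extends the count to all directions, using a Lipschitz estimate and a net whose radius shrinks with the dimension (Hwang & Oh, 2026, Lemma 2).

Our proof replaces these stages with one binomial count at the refresh, the self-normalized inequality, and a net of radius one. A group average is linear in the noise, so it is a martingale and uniformity in time is automatic. It is also controlled as a vector, so one group serves every direction within $60^\circ$ of its own. The coarse net is what reduces the ensemble size. This gain is one of order, and we have not optimized its numerical constant. The groups exist only in the analysis.

## 5 CONCLUSION

We proved the regret guarantee for episodic ESOR-BFM by following averages of groups chosen at refresh times. One concentration lemma controls both the size of the perturbations and their ability to explore. The argument relies on the bounded growth of the Gram matrix within an epoch, and we make no claim about ES without refreshes.

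## A REGRET GUARANTEES FOR ESOR-BFM

We state the theorem, derive it from four lemmas, and then prove the lemmas. The three quoted results are stated in Appendix A.4.

### A.1 Formal Statement of Theorem 1

**Assumption 1.**

- **(A1) Exact successor features.** $\psi(s,z)=\mathbb E\big[\sum_{t=0}^{H-1}\gamma^t\phi(s_t)\mid s_0=s,\pi_z\big]$ for all $s$ and $z$.
- **(A2) Linear rewards.** $r_{k,t}=\langle\phi_{k,t},z_r\rangle+\eta_{k,t}$, where $z_r\in\mathcal Z$ and $\eta_{k,t}$ is centered and $1$-sub-Gaussian given everything that precedes it.
- **(A3) Optimization oracle.** The maxima in Algorithm 1 are computed exactly, with a fixed measurable rule for ties.
- **(A4) Boundedness.** $\|\phi(s)\|\le1$ for all $s$, and $\|z_r\|\le S$.

These are the assumptions of Anonymous (2026), without the requirement that $\pi_z$ be greedy, which we do not use. We also keep that paper's constants:

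$$\beta_k=\sqrt\lambda S+\sqrt{d\log\Big(1+\frac{(k-1)H}{d\lambda}\Big)+2\log\frac1\delta},\qquad \bar R=\Big\lceil2+d\log_2\Big(1+\frac{nH}{d\lambda}\Big)\Big\rceil,$$

$$\Gamma_\delta=\sqrt d+\sqrt{2\log\frac{8m\bar R}\delta}+\sqrt{d\log2+2\log\frac{8m\bar R}\delta},$$

$$D_H=\sum_{t=0}^{H-1}\gamma^t,\qquad c_H=\sum_{t=0}^{H-1}\gamma^{2t},\qquad\alpha_H=\max\Big\{\frac{D_H}{\sqrt\lambda},\sqrt{c_H}\Big\}.$$

**Theorem 2** (Formal statement of Theorem 1). *Let Assumption 1 hold, and let $\delta\in(0,1/4)$. Run Algorithm 1 with $\lambda>0$, $\nu=80$, the radii $\beta_k$ above, and*

$$m\ge600\Big(d+\log\frac{2\bar R}\delta\Big).\tag{1}$$

*Then*

$$R_n\le21\,\alpha_H(\nu\Gamma_\delta+2)\beta_n\sqrt{2nd\log\Big(1+\frac{nD_H^2}{d\lambda}\Big)}+4\delta nSD_H.\tag{2}$$

Theorem 2 of Anonymous (2026) asserts (2) with $30$ in place of $21$, for $\lambda=80$ and

$$m=\Big\lceil C\Big[d\log\Big(d+\log\frac{2\bar R}\delta\Big)+\log\frac{2\bar R}\delta\Big]\Big\rceil,$$

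where $C$ is a sufficiently large universal constant. Since $d+\log(2\bar R/\delta)>e$, this $m$ satisfies (1) for every $C\ge600$. Their theorem is therefore a special case.

For the rate, fix $H,\gamma,\lambda,S$, and take $n\ge5$ and $\delta=1/n$. With either their $m$ or the smallest $m$ allowed by (1), both $\Gamma_\delta$ and $\beta_n$ are $\widetilde{\mathcal O}(\sqrt d)$. Hence $R_n=\widetilde{\mathcal O}(d^{3/2}\sqrt n)$. The smallest allowed $m$ is $\mathcal O(d+\log n)$.

### A.2 Proof of Main Theorem

#### A.2.1 Confidence of the ensemble center

Let episode $k$ lie in the epoch that starts at episode $\tau+1$. The refresh rule gives

$$\Sigma_\tau\preceq\Sigma_{k-1}\preceq2\Sigma_\tau.\tag{3}$$

Write $g^j=g_{\tau+1}^j$, and define the whitened perturbations

$$y_k^j=g^j+\sum_{\ell=\tau+1}^{k-1}\sum_{t=0}^{H-1}\Sigma_\tau^{-1/2}\phi_{\ell,t}\,\xi_{\ell,t}^j.$$

Steps 2–4 of the algorithm then give

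$$\widetilde z_k^j-z_r=\varepsilon_k+\nu\beta_k\Sigma_{k-1}^{-1}\Sigma_\tau^{1/2}y_k^j,\tag{4}$$

where the error shared by all members is

$$\varepsilon_k=(\hat z_{k-1}-z_r)+\frac{\beta_k}{\beta_{\tau+1}}\Sigma_{k-1}^{-1}\Sigma_\tau(w_{\tau+1}-\hat z_\tau).$$

**Lemma 1** (Shared error). *With probability at least $1-\delta$, we have $\|\varepsilon_k\|_{\Sigma_{k-1}}\le2\beta_k$ for all $k\in[n]$.*

#### A.2.2 Group averages within refresh epochs

The next lemma is the main step. Apart from the initial coordinate used to select it, the sum over a group $\mathcal I$ obeys the bound for a single member, multiplied by only $\sqrt{|\mathcal I|}$.

**Lemma 2** (Concentration of a group). *Condition on the history up to a refresh, just before $g^1,\dots,g^m$ are drawn. Fix $L>0$ and a vector $v$ that is either zero or a unit vector. Let $\mathcal I\subseteq[m]$ be determined by the scores $(\langle v,g^j\rangle)_{j\in[m]}$. With probability at least $1-e^{-L}$, every episode $k$ of this epoch satisfies*

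$$\Big\|\sum_{j\in\mathcal I}\big(y_k^j-\langle v,g^j\rangle v\big)\Big\|^2\le4|\mathcal I|\,(d\log2+2L).$$

Applying it to single members and to the groups $\{j:\langle v,g^j\rangle\ge1\}$ gives the two properties we need.

**Lemma 3** (Bounded members and aligned groups). *Under (1), with probability at least $1-\delta$, the following hold for all $k\in[n]$.*

*(i) $\|y_k^j\|\le\Gamma_\delta$ for every $j\in[m]$.*

*(ii) For every $u\in\mathbb R^d$, there is $\mathcal I\subseteq[m]$ with $|\mathcal I|\ge m/10$ and*

$$\frac1{|\mathcal I|}\sum_{j\in\mathcal I}\langle u,y_k^j\rangle\ge\frac{\|u\|}{20}.$$

#### A.2.3 One-episode regret

Put $\psi_k^\star=\psi_k(z_r)$ and $\psi_k^j=\psi_k(z_k^j)$, and define

$$\Delta_k=\frac1m\sum_{j=1}^m\langle\psi_k^\star-\psi_k^j,z_r\rangle,\qquad B_k=(\nu\Gamma_\delta+2)\beta_k.$$

**Lemma 4** (One-episode regret). *On the events of Lemmas 1 and 3, every $k\in[n]$ satisfies*

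$$\Delta_k\le\frac{21B_k}m\sum_{j=1}^m\|\psi_k^j\|_{\Sigma_{k-1}^{-1}}.$$

#### A.2.4 Cumulative regret

*Proof of Theorem 2.* By (A1) and (A2), $G_{k,z}=\langle\psi_k(z),z_r\rangle$. Since $J_k$ is uniform and independent of the past, $R_n=\sum_k\mathbb E\Delta_k$. The bound of Lemma 4 is nonnegative and fails with probability at most $2\delta$, while $\Delta_k\le2SD_H$ always. Using $B_k\le B_n$, we get

$$R_n\le21B_n\sum_{k=1}^n\mathbb E\|\psi_k(z_k)\|_{\Sigma_{k-1}^{-1}}+4\delta nSD_H.\tag{5}$$

We bound the sum by the comparison of Rupf et al. (2026). Let

$$X_k=\alpha_H^{-1}\sum_{t=0}^{H-1}\gamma^t\phi_{k,t},\qquad W_k=\lambda I_d+\sum_{\ell\le k}X_\ell X_\ell^\top.$$

Cauchy–Schwarz and $c_H\le\alpha_H^2$ give $\langle x,X_k\rangle^2\le\sum_t\langle x,\phi_{k,t}\rangle^2$ for every $x$. Hence $W_k\preceq\Sigma_k$. By (A1), $\psi_k(z_k)$ is the conditional mean of $\alpha_HX_k$ given the history through the draw of $J_k$. Jensen's inequality therefore yields

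$$\mathbb E\|\psi_k(z_k)\|_{\Sigma_{k-1}^{-1}}\le\alpha_H\,\mathbb E\|X_k\|_{W_{k-1}^{-1}}.$$

Since $\alpha_H\ge1$, we have $\|X_k\|\le D_H/\alpha_H\le\min\{\sqrt\lambda,D_H\}$. In particular $\|X_k\|_{W_{k-1}^{-1}}\le1$, so Cauchy–Schwarz and Lemma 6 give

$$\sum_{k=1}^n\|X_k\|_{W_{k-1}^{-1}}\le\sqrt{2nd\log\Big(1+\frac{nD_H^2}{d\lambda}\Big)}.$$

Inserting the last two displays in (5) gives (2). □

### A.3 Proofs of Technical Lemmas

#### A.3.1 Proof of Lemma 1

The ridge error is

$$\hat z_{k-1}-z_r=\Sigma_{k-1}^{-1}\Big(\sum_{\ell<k}\sum_t\phi_{\ell,t}\eta_{\ell,t}-\lambda z_r\Big).$$

Apply Lemma 5 to the noise sum with $V=\lambda I_d$ and $L=\log(1/\delta)$, and bound the determinant by Lemma 6. Since $\|\lambda z_r\|_{\Sigma_{k-1}^{-1}}\le\sqrt\lambda S$, with probability at least $1-\delta$ we have $\|\hat z_{k-1}-z_r\|_{\Sigma_{k-1}}\le\beta_k$ for all $k$.

For the shift $x=w_{\tau+1}-\hat z_\tau$, (3) and the definition of $w_{\tau+1}$ give

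$$\|\Sigma_{k-1}^{-1}\Sigma_\tau x\|_{\Sigma_{k-1}}=\|\Sigma_\tau x\|_{\Sigma_{k-1}^{-1}}\le\|x\|_{\Sigma_\tau}\le\beta_{\tau+1}.$$

Each of the two terms of $\varepsilon_k$ thus has $\Sigma_{k-1}$-norm at most $\beta_k$. □

#### A.3.2 Proof of Lemma 2

Condition also on the scores. This fixes $\mathcal I$, which we may assume is nonempty. Let $e_1,\dots,e_{d'}$ be an orthonormal basis of $v^\perp$, where $d'=d$ if $v=0$ and $d'=d-1$ otherwise. Orthogonal coordinates of a standard Gaussian vector are independent, so the variables $\langle e_i,g^j\rangle$ are still independent $\mathcal N(0,1)$. We have

$$
\begin{aligned}
M_k&:=\frac1{\sqrt{|\mathcal I|}}\sum_{j\in\mathcal I}\big(y_k^j-\langle v,g^j\rangle v\big)\\
&=\sum_{i=1}^{d'}e_i\,\frac{\sum_{j\in\mathcal I}\langle e_i,g^j\rangle}{\sqrt{|\mathcal I|}}+\sum_{\ell=\tau+1}^{k-1}\sum_{t=0}^{H-1}\Sigma_\tau^{-1/2}\phi_{\ell,t}\,\frac{\sum_{j\in\mathcal I}\xi_{\ell,t}^j}{\sqrt{|\mathcal I|}}.
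\end{aligned}
$$

Read the right side, in the order written, as a partial sum of a series $\sum_ix_i\zeta_i$, where the scalars $\zeta_i$ are the fractions. Continue the series with zero terms once the epoch is over.

To define the filtration, first reveal $(\langle e_i,g^j\rangle)_{j\in[m]}$ for $i=1,\dots,d'$ in turn. Then, for each episode $\ell$ of the epoch, reveal $J_\ell$ and the trajectory with its rewards, followed by $(\xi_{\ell,t}^j)_{j\in[m]}$ for $t=0,\dots,H-1$ in turn. Whether an episode belongs to the epoch is known before it starts. Each $x_i$ is therefore known before $\zeta_i$ is revealed, and each $\zeta_i$ within the epoch is conditionally $\mathcal N(0,1)$. So Lemma 5 applies, and we use it with $V=2I_d$.

For every episode $k$ of the epoch, (3) shows that the Gram matrix of the vectors $x_i$ appearing in $M_k$ satisfies

$$A_k=(I_d-vv^\top)+\Sigma_\tau^{-1/2}(\Sigma_{k-1}-\Sigma_\tau)\Sigma_\tau^{-1/2}\preceq2I_d.$$

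Hence, with probability at least $1-e^{-L}$, for all such $k$,

$$\|M_k\|^2\le4\|M_k\|_{(2I_d+A_k)^{-1}}^2\le4\big(\log\det(I_d+A_k/2)+2L\big)\le4(d\log2+2L).\qquad\square$$

#### A.3.3 Proof of Lemma 3

If $\tau<\tau'$ are consecutive refresh indices, then all eigenvalues of $\Sigma_\tau^{-1/2}\Sigma_{\tau'}\Sigma_\tau^{-1/2}$ are at least $1$, and one exceeds $2$. So the determinant at least doubles between refreshes. Lemma 6 gives $\det\Sigma_n/\det\Sigma_0\le(1+nH/(d\lambda))^d$, so there are at most $\bar R$ epochs. It suffices to show that, conditionally on the history at its start, an epoch violates (i) or (ii) with probability at most $\delta/\bar R$.

*Part (i).* Apply Lemma 2 with $v=0$, $\mathcal I=\{j\}$ and $L_1=\log(8m\bar R/\delta)$, for each $j$. Outside an event of probability $\delta/(8\bar R)$, all members satisfy, throughout the epoch,

$$\|y_k^j\|\le2\sqrt{d\log2+2L_1}\le\Gamma_\delta.$$

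*Part (ii).* Let $\mathcal V$ be a fixed maximal set of unit vectors with pairwise distances greater than $1$. The balls of radius $1/2$ around them are disjoint and lie in a ball of radius $3/2$, so $|\mathcal V|\le3^d$. By maximality, every unit vector $u$ has some $v\in\mathcal V$ with $\|u-v\|\le1$, that is, $\langle u,v\rangle\ge1/2$.

Set $L_2=\log(4\cdot3^d\bar R/\delta)$. By (1),

$$d\log2+2L_2=d\log18+2\log\frac{4\bar R}\delta\le3\Big(d+\log\frac{2\bar R}\delta\Big)\le\frac m{200}.\tag{6}$$

For $v\in\mathcal V$, let $\mathcal I_v=\{j:\langle v,g^j\rangle\ge1\}$. A standard normal variable exceeds $1$ with probability greater than $0.15$, so Lemma 7 gives

$$\mathbb P\big(|\mathcal I_v|<m/10\big)\le e^{-m/200}\le e^{-L_2}.$$

Apply Lemma 2 to each pair $(v,\mathcal I_v)$ with $L=L_2$, and use (6). Outside an event of probability $2\cdot3^de^{-L_2}=\delta/(2\bar R)$, every $v\in\mathcal V$ has $|\mathcal I_v|\ge m/10$ and, throughout the epoch,

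$$\Big\|\frac1{|\mathcal I_v|}\sum_{j\in\mathcal I_v}y_k^j-a_vv\Big\|^2\le\frac{4\,(m/200)}{m/10}=\frac15,\qquad\text{where } a_v=\frac1{|\mathcal I_v|}\sum_{j\in\mathcal I_v}\langle v,g^j\rangle\ge1.$$

Given a unit vector $u$, choose $v\in\mathcal V$ with $\langle u,v\rangle\ge1/2$. Then

$$\frac1{|\mathcal I_v|}\sum_{j\in\mathcal I_v}\langle u,y_k^j\rangle\ge\frac12-\frac1{\sqrt5}>\frac1{20}.$$

Scaling gives (ii) for every $u$. The two failure probabilities add to less than $\delta/\bar R$. □

#### A.3.4 Proof of Lemma 4

Drop the index $k$, and write $\Sigma=\Sigma_{k-1}$. By (3), $\|\Sigma^{-1}\Sigma_\tau^{1/2}y\|_\Sigma\le\|y\|$ for every $y$. So (4), Lemma 1 and Lemma 3(i) give

$$\|\widetilde z^j-z_r\|_\Sigma\le B\qquad\text{for all }j\in[m].\tag{7}$$

Let $\mathcal I$ be the group that Lemma 3(ii) provides for $u=\Sigma_\tau^{1/2}\Sigma^{-1}\psi^\star$. By (3), $\|u\|\ge\|\psi^\star\|_{\Sigma^{-1}}/\sqrt2$. With $\nu=80$, (4) shows that this group is optimistic on average:

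$$\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\langle\psi^\star,\widetilde z^i-z_r\rangle=\langle\psi^\star,\varepsilon\rangle+\frac{\nu\beta}{|\mathcal I|}\sum_{i\in\mathcal I}\langle u,y^i\rangle\ge\Big(\frac\nu{20\sqrt2}-2\Big)\beta\|\psi^\star\|_{\Sigma^{-1}}\ge0.\tag{8}$$

For any $i,j\in[m]$, we have

$$
\begin{aligned}
\langle\psi^\star,\widetilde z^i\rangle
&\le\langle\psi^i,\widetilde z^i\rangle&&\text{by optimality of }z^i\\
&\le\langle\psi^i,\widetilde z^j\rangle+2B\|\psi^i\|_{\Sigma^{-1}}&&\text{by (7)}\\
&\le\langle\psi^j,\widetilde z^j\rangle+2B\|\psi^i\|_{\Sigma^{-1}}&&\text{by optimality of }z^j\\
&\le\langle\psi^j,z_r\rangle+B\|\psi^j\|_{\Sigma^{-1}}+2B\|\psi^i\|_{\Sigma^{-1}}&&\text{by (7)}.
\end{aligned}
$$

Average over $i\in\mathcal I$ and $j\in[m]$. By (8), the averaged left side is at least $\langle\psi^\star,z_r\rangle$. Since $|\mathcal I|\ge m/10$,

$$\Delta\le\frac Bm\sum_{j=1}^m\|\psi^j\|_{\Sigma^{-1}}+\frac{2B}{|\mathcal I|}\sum_{i\in\mathcal I}\|\psi^i\|_{\Sigma^{-1}}\le\frac{21B}m\sum_{j=1}^m\|\psi^j\|_{\Sigma^{-1}}.\qquad\square$$

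### A.4 Auxiliary Lemmas

**Lemma 5** (Theorem 1 in Abbasi-Yadkori et al. (2011)). *Let $(\mathcal F_i)_{i\ge0}$ be a filtration. Suppose that $x_i\in\mathbb R^d$ is $\mathcal F_{i-1}$-measurable, $\zeta_i\in\mathbb R$ is $\mathcal F_i$-measurable, and $\mathbb E[e^{a\zeta_i}\mid\mathcal F_{i-1}]\le e^{a^2/2}$ for all $a\in\mathbb R$. Fix a positive definite $V$ and $L>0$, and put $V_N=V+\sum_{i\le N}x_ix_i^\top$. With probability at least $1-e^{-L}$,*

$$\Big\|\sum_{i\le N}x_i\zeta_i\Big\|_{V_N^{-1}}^2\le\log\frac{\det V_N}{\det V}+2L\qquad\text{for all }N\ge0.$$

**Lemma 6** (Lemmas 10 and 11 in Abbasi-Yadkori et al. (2011)). *Let $x_1,\dots,x_N\in\mathbb R^d$ have norm at most $D$, and put $V_i=\lambda I_d+\sum_{\ell\le i}x_\ell x_\ell^\top$ with $\lambda>0$. Then*

$$\frac12\sum_{i=1}^N\min\big\{1,\|x_i\|_{V_{i-1}^{-1}}^2\big\}\le\log\frac{\det V_N}{\lambda^d}\le d\log\Big(1+\frac{ND^2}{d\lambda}\Big).$$

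**Lemma 7** (Hoeffding (1963)). *If $Y\sim\mathrm{Binomial}(m,p)$ and $a>0$, then $\mathbb P\big(Y\le m(p-a)\big)\le e^{-2ma^2}$.*
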